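# Moment conditions and lower bounds for the almost sure rates of recursive kernel regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amiri (2010) obtained the exact almost sure rate $(\ln\ln n/n)^{2/(d+4)}$ of a family of recursive kernel regression estimators under an exponential moment condition on the response $Y$. We keep his setting (iid data, second-order smoothness, a conditional second moment continuous at the point of estimation) and determine how far this condition can be weakened. His theorem holds if $|Y|^{2+d/2}(\ln\ln|Y|)^{-1-d/2}$ is integrable. Under a regular moment condition of smaller order, no estimator linear in the responses can guarantee the rate. With $p\in(2,2+d/2)$ moments, the points where the theorem fails have Hausdorff dimension at most $d+4-2p$, and this bound is sharp. With $p\in[2,2+d/2)$ moments, some function of $q$ linear statistics of the responses guarantees the rate $((\ln n)^\gamma/n)^{2/(d+4)}$ if and only if $\gamma>1/e_q$, where $e_q=\lceil q/2\rceil+\frac12(\lfloor q/2\rfloor-1)_+$. A recursion with clipped responses recovers Amiri's rate with two moments.

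**Key words:** Almost sure rates, Recursive kernel estimators, Linear smoothers, Heavy tails, Lower bounds, Hausdorff dimension.

**Contents**

1. Introduction
2. Linear estimation
3. Nonlinear estimation
4. Proofs
5. Examples
6. Appendix

## 1. Introduction

Let $(X_i,Y_i)$ be iid in $\mathbb R^d\times\mathbb R$. We study the almost sure error of estimators of $r(x)=\mathbb E(Y\mid X=x)$ at a given point.

Recursive kernel estimators go back to Wolverton and Wagner (1969) for densities, and to Ahmad and Lin (1976) and Devroye and Wagner (1980) for regression. Wegman and Davies (1979) derived laws of the iterated logarithm for the density estimators from an invariance principle. In regression, such laws are due to Hall (1991) and Einmahl and Mason (1997) for nonrecursive estimators, and to Roussas (1992), Amiri (2010) and Huang, Chen and Wu (2014) for recursive ones.

Amiri treats a whole family of estimators. Near $x$ he controls only two conditional moments of $Y$. His tail condition is unconditional: $\mathbb E\exp(\lambda|Y|^\theta)<\infty$. He notes that it is stronger than the moment of order $2+\delta$ used by Roussas for one member of the family. An unconditional moment allows the conditional tails to grow heavier as $X$ approaches $x$, so it is not clear which order is needed.

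We show that, under Amiri's other assumptions, the critical order is $2+d/2$. This follows from an integral test which decides, for each moment class, which rates a linear estimator can guarantee, from the iterated logarithm rate upwards. Amiri's estimators attain all these rates. Below the critical order we measure the set of points where his theorem can fail.

We then allow an arbitrary function of $q$ linear statistics. Below the critical order no finite $q$ restores the iterated logarithm, and we find the exact power of $\ln n$ that replaces it. The exponent $e_q$ is close to $3q/4$, whereas the usual median-of-means argument gives $\lceil q/2\rceil$. The iterated logarithm returns once the responses are clipped before they enter the recursion.

Several ingredients are borrowed. That the law of the iterated logarithm can fail for non-identically distributed summands has been known since Marcinkiewicz and Zygmund (1937). The gap between the sample mean and robust estimators under a finite variance is studied by Catoni (2012) and Devroye et al. (2016). The median of means goes back to Nemirovsky and Yudin (1983), and tail exponents of location estimators are studied by Jurečková (1981) and Kušnier and Mizera (2001). Our lower bound combines the second moment method with sampling by the weights of Lewis (1978), a device used for matrix approximation by Cohen and Peng (2015). To our knowledge, the integral test, the dimension formula and the exponents $e_q$ are new.

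Sections 2 and 3 state the results for linear and nonlinear estimators. Section 4 contains the proofs and Section 5 some examples. General tools are collected in the Appendix.

## 2. Linear estimation

### 2.1. Notation and assumptions

We write $Y$ for Amiri's $m(Y)$. In rates and moment conditions, $\ln t$ means $\ln\max(t,e)$. Let $f$ be the density of $X$. Fix a version $P_u$ of the law of $Y$ given $X=u$, with mean $r(u)$ and variance $V(u)$, and put $\varphi=rf$. Amiri's estimators are

$$r_n^\ell(x)=\frac{\sum_{i\le n}h_i^{-d\ell}K_iY_i}{\sum_{i\le n}h_i^{-d\ell}K_i},\qquad K_i=K\Big(\frac{x-X_i}{h_i}\Big),\qquad \ell\in[0,1],$$

with $0/0=0$.

**Assumption $\mathcal K$.** $K$ is a bounded symmetric probability density, $|u|^dK(u)\to0$ as $|u|\to\infty$, and $\int|u|^2K(u)\,du<\infty$.

**Assumption $\mathcal H$.** $h_n=(\lambda_n/n)^{1/(d+4)}$, where $\lambda_n>0$ is slowly varying and $\liminf\lambda_n/\ln\ln n>0$.

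**Assumption $\mathcal R(x)$.**

- (i) $f$ and $\varphi$ are $C^2$ with bounded second derivatives, and $f(x)>0$.
- (ii) $\mathbb EY^2<\infty$, and $u\mapsto\int y^2P_u(dy)$ is finite and continuous at $x$.

The rate under study is $h_n^2$. Amiri's choice is

$$h_n=c\,(\ln\ln n/n)^{1/(d+4)},\qquad c>0. \tag{2.1}$$

Put $\beta_t=(1-t/(d+4))^{-1}$ and

$$b(x)=\frac12\sum_{i,j}\{\partial_{ij}\varphi(x)-r(x)\partial_{ij}f(x)\}\int z_iz_jK(z)\,dz.$$

For the bandwidth (2.1), the conclusion of his Theorem 3.1, written for both signs, is

$$\limsup_{n\to\infty}\pm\frac{r_n^\ell(x)-r(x)}{h_n^2}=\frac{\|K\|_2\sqrt{2c^{-d-4}\beta_{d(1-2\ell)}f(x)V(x)}\ \pm\ \beta_{d(1-\ell)+2}\,b(x)}{\beta_{d(1-\ell)}f(x)}\quad\text{a.s.} \tag{2.2}$$

We have corrected two misprints in his constant: $c^{d/2}$ should be $c^{-d/2}$, and $|z_iz_j|$ should be $z_iz_j$.

A *moment function* is a function $\Psi$, positive on $(0,\infty)$ and zero at $0$, such that $\Psi(y)/y^2$ is nondecreasing and $\Psi(y)/y^s$ is nonincreasing for some $s$. We specify such functions only for large $y$. Set

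$$b_n=nh_n^{d+2},\qquad \Sigma(\theta)=\sum_n\frac{\mathbf 1\{\Psi(b_n)\le\theta n\}}{n\lambda_n}.$$

A *linear smoother* is a sequence $T_n=\sum_{i\le n}w_{ni}Y_i$. Its weights may depend measurably on the whole design $(X_i)_{i\ge1}$ and on an auxiliary random element independent of the data.

In the lower bounds $X$ is standard normal. A *noise* is a conditional law of $\varepsilon$ given $X$ which is symmetric, has variance one at every point, and gives $(X,\varepsilon)$ a bounded density. A noise *defeats* $(T_n)$ at $x$ if, for some compactly supported $C^2$ function $r$, the model $Y=r(X)+\varepsilon$ gives

$$\limsup_{n\to\infty}h_n^{-2}|T_n-r(x)|=\infty\quad\text{a.s.}$$

Such a model satisfies $\mathcal R(u)$ at every $u$. It also satisfies all of Amiri's assumptions on the law of the data, except the exponential moment.

### 2.2. Main results

**Theorem 2.1.** *Assume $\mathcal K$ and $\mathcal H$. Let $\Psi$ be a moment function and $x\in\mathbb R^d$.*

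*(a) Suppose that $\Sigma(\theta)<\infty$ for some $\theta>0$. If $\mathcal R(x)$ holds and $\mathbb E\Psi(|Y|)<\infty$, then $r_n^\ell(x)-r(x)=O(h_n^2)$ a.s. for each $\ell\in[0,1]$. For the bandwidth (2.1), the identity (2.2) holds.*

*(b) Suppose that $\Sigma(\theta)=\infty$ for every $\theta>0$. Then a single noise with $\mathbb E\Psi(|\varepsilon|)<\infty$ defeats every linear smoother at $x$.*

**Corollary 2.2.** *Assume $\mathcal K$ and (2.1), and let*

$$\Psi_*(y)=\frac{y^{2+d/2}}{(\ln\ln y)^{1+d/2}}.$$

*Then (2.2) holds under $\mathcal R(x)$ and $\mathbb E\Psi_*(|Y|)<\infty$. For every moment function $\Psi=o(\Psi_*)$, some noise with $\mathbb E\Psi(|\varepsilon|)<\infty$ defeats every linear smoother at $x$.*

In particular, a moment of order $2+\delta$ can replace the exponential moment in Amiri's theorem if and only if $\delta\ge d/2$. We make no claim about Roussas's theorem, which has its own hypotheses.

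With fewer moments, (2.2) survives outside a small set.

**Theorem 2.3.** *Assume $\mathcal K$ and (2.1). Let $2<p<2+d/2$ and $\alpha=d+4-2p$.*

*(a) If $\mathbb E|Y|^p<\infty$, there is a set of zero $\alpha$-dimensional Hausdorff measure outside which (2.2) holds at every $x$ satisfying $\mathcal R(x)$.*

*(b) Let $E\subset\mathbb R^d$ be any bounded set of Hausdorff dimension less than $\alpha$. Then a single noise with $\mathbb E|\varepsilon|^p<\infty$ defeats every linear smoother at every $x\in E$. For the estimators $r_n^\ell$ one can take $r=0$.*

## 3. Nonlinear estimation

### 3.1. Notation and assumptions

**Definition 3.1.** An estimator is *$q$-linear* if

$$T_n=\Phi_n\Big(\sum_{i\le n}\mathbf w_{ni}Y_i\Big),\qquad \mathbf w_{ni}\in\mathbb R^q.$$

Both the vectors $\mathbf w_{ni}$ and the function $\Phi_n:\mathbb R^q\to\mathbb R$ may depend measurably on the whole design and on an independent auxiliary random element.

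This covers every recursion that is linear in the responses and has $q$ response-dependent registers, whatever its output rule. It also covers any rule that selects or combines $q$ linear smoothers on the basis of their values. Put

$$e_q=\lceil q/2\rceil+\tfrac12(\lfloor q/2\rfloor-1)_+ .$$

We use two estimators, both computable recursively.

The first is $q$-linear. For large $n=2^k$, take $q$ disjoint groups of $\lfloor n/(2q)\rfloor$ indices in $(n/2,n]$. Let the $U_i$ be iid uniform on $[1,2]$ and independent of the data. Define

$$T^{(l)}=\frac{\sum_{i\in\text{group }l}U_iK((x-X_i)/h_n)Y_i}{\sum_{i\in\text{group }l}U_iK((x-X_i)/h_n)}.$$

Choose an index $m$ that minimizes

$$\prod_{l=1}^q\Big(1+\sqrt{nh_n^d}\,\big|T^{(l)}-T^{(m)}\big|\Big).$$

Set $T_n^*=T^{(m)}$, and keep this value until the next power of two. The multipliers $U_i$ make it unlikely that groups hit by outliers agree closely with each other.

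The second estimator, $\hat r_n^\ell(x)$, is $r_n^\ell(x)$ with $Y_i$ replaced by $[Y_i]_{h_i^{-2}}$, where $[y]_L=\max(-L,\min(y,L))$.

### 3.2. Main results

**Theorem 3.2.** *Assume $\mathcal K$ and $\mathcal H$, and let $q\ge1$.*

*(a) If $\sum_n(\ln\lambda_n)^q/(n\lambda_n^{e_q})<\infty$, then $T_n^*-r(x)=O(h_n^2)$ a.s. under $\mathcal R(x)$ alone.*

*(b) If $\sum_n1/(n\lambda_n^{e_q})=\infty$ and $2\le p<2+d/2$, then for each $x$ a single noise with $\mathbb E|\varepsilon|^p<\infty$ defeats every $q$-linear estimator at $x$.*

*(c) The noise in Theorem 2.3(b) can be chosen to defeat every $q$-linear estimator, for all $q$ and at every $x\in E$.*

For $\lambda_n=(\ln n)^\gamma$, part (a) applies when $\gamma>1/e_q$ and part (b) when $0<\gamma\le1/e_q$. On finer scales the factor $(\ln\lambda_n)^q$ leaves a gap, which we do not close in general.

**Theorem 3.3.** *Assume $\mathcal K$, (2.1) and $\mathcal R(x)$. Then $\hat r_n^\ell(x)-r(x)=O(h_n^2)$ a.s. If in addition $u\mapsto P_u$ is weakly continuous at $x$, then $\hat r_n^\ell$ satisfies (2.2).*

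All our counterexamples are weakly continuous at the points concerned. On these models the clipped recursion therefore has exactly Amiri's rate and constant.

## 4. Proofs

The letter $C$ denotes constants that may change from line to line and do not depend on $n$ or $k$. We use Karamata's theorem on sums of regularly varying sequences (Bingham et al., 1987). Note that $b_n=\lambda_nh_n^{-2}$ has index $2/(d+4)$.

### 4.1. The basic upper bound

Fix $s>d+4$, large enough for the moment function at hand, and put $\kappa(t)=\min(t^2,|t|^s)$.

**Proposition 4.1.** *Assume $\mathcal K$, $\mathcal H$, $\mathcal R(x)$ and*

$$\sum_n\mathbb E\,\kappa(Y_nK_n/b_n)<\infty. \tag{4.1}$$

*Then the conclusions of Theorem 2.1(a) hold.*

*Proof.* Let $\zeta_i=(Y_i-r(x))K_i$. Taylor's formula and Bochner's lemma give

$$\mathbb E\zeta_i=h_i^{d+2}(b(x)+o(1)),\qquad \operatorname{Var}\zeta_i=h_i^d\big(f(x)V(x)\|K\|_2^2+o(1)\big). \tag{4.2}$$

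They also give $\mathbb EK_i\sim f(x)h_i^d$ and $\mathbb E(1+Y_i^2)K_i=O(h_i^d)$.

Put $H_n=h_n^{-d\ell}b_n$. Since $\sum n^{-2}h_n^{-d}<\infty$, Kolmogorov's strong law shows that the denominator of $r_n^\ell$ is a.s. equivalent to $\beta_{d(1-\ell)}f(x)H_nh_n^{-2}$.

The numerator of $r_n^\ell(x)-r(x)$ is $\sum_{i\le n}h_i^{-d\ell}\zeta_i$. Its mean is $(\beta_{d(1-\ell)+2}b(x)+o(1))H_n$, and its variance is

$$v_n=\big(\beta_{d(1-2\ell)}f(x)V(x)\|K\|_2^2+o(1)\big)H_n^2/\lambda_n .$$

The difference between $\zeta_n-\mathbb E\zeta_n$ and $Y_nK_n$ is bounded, and $\sum b_n^{-s}<\infty$. Hence (4.1) allows us to apply Lemma 6.1. The centred numerator equals $W(v_n)+o(H_n)$ a.s., for a Brownian motion $W$.

The law of the iterated logarithm for $W$ now gives both conclusions. Indeed $v_{n+1}/v_n\to1$ if $V(x)>0$, and $W(v_n)=o(H_n)$ if $V(x)=0$. ∎

### 4.2. The basic lower bound

For $k\ge0$ let $m_k$ be the least $n$ with $h_n\le2^{-k}$, and set

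$$\Lambda_k=m_k2^{-k(d+4)},\qquad\Theta_k=\Psi(4^k\Lambda_k)/m_k .$$

Under $\mathcal H$ we have $m_{k+1}\le Cm_k$, $\Lambda_k\to\infty$ and $\Lambda_k=2^{o(k)}$. Moreover,

$$\lambda_n\asymp\Lambda_k,\qquad\Psi(b_n)/n\asymp\Theta_k\qquad(m_k\le n<m_{k+1}). \tag{4.3}$$

Let $\mathcal Q_k$ be a family of $M_k<\infty$ half-open dyadic cubes of side $2^{-k}$, with union $F_k$. We require, for some $\sigma<d$:

**(P)** For all $j,k\ge0$, each dyadic cube of side $2^{-k}$ contains at most $2^{\sigma j}$ members of $\mathcal Q_{k+j}$.

**Proposition 4.2.** *Assume $\mathcal H$ and (P). Let $J\subset\mathbb N$ and $8\le\omega_k\to\infty$ satisfy*

$$\sum_{k\in J}\omega_k^CM_k\Theta_k/\Lambda_k<\infty\quad\text{for every }C. \tag{4.4}$$

*Then there is a noise with $\mathbb E\Psi(|\varepsilon|)<\infty$ that defeats every $q$-linear estimator at $x$, for all $q$ and $x$ such that*

$$\sum_{k\in J:\ x\in F_k}\omega_k^{-C}\Lambda_k^{-e_q}=\infty\quad\text{for every }C. \tag{4.5}$$

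*Its conditional law is weakly continuous at each such $x$.*

The idea is that $q$ linear statistics cannot distinguish a bump in $r$ from $q$ suitably chosen outliers. Two values of $r(x)$ can then be confused if about half of these outliers occur under each of them.

*Proof.* **Step 1: the noise.** Let $\Omega_k$ be the open $2^{-k}$-neighbourhood of $F_k$. Put

$$D_k=\sum_{j\ge k}\mathbf 1_{\Omega_j},\qquad \chi_k=D_k^{-2}\text{ on }\Omega_k,\qquad\chi_k=0\text{ elsewhere},$$

with $\infty^{-2}=0$. At each point only finitely many $\chi_k$ are nonzero, and $\sum_k\chi_k\le\sum_j j^{-2}\le2$.

If $B$ is a ball of radius $2^{-k}$, then (P) gives $|B\cap\Omega_{k+j}|\le C2^{-kd}2^{-(d-\sigma)j}$. By Minkowski's inequality,

$$\int_BD_k^4\le C2^{-kd}. \tag{4.6}$$

Let $n_k$ be the least $n$ with $h_n\le2^{-k}/\omega_k$, so that $m_k\le n_k\le\omega_k^Cm_k$. Define

$$N_k=n_k2^{-kd},\quad t_k=\frac{4^{-k}}{\omega_k},\quad y_k=\omega_k^2t_kN_k,\quad\rho_k=(t_ky_k)^{-1/2},\quad\mu_k=\frac{\rho_k^2}{\omega_k}.$$

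These satisfy

$$t_k\ge\omega_kh_{n_k}^2,\qquad 1\le\frac{y_k}{4^k\Lambda_k}\le\omega_k^C,\qquad 1\le\frac{\rho_k^{-2}}{\Lambda_k}\le\omega_k^C. \tag{4.7}$$

Given $X=u$, take independent standard normal variables $G$ and $G_k$, and independent Poisson processes $\Pi_k$ with intensities

$$\mu_kt_kz^{-2}\,dz\quad\text{on }\{0<|z|\le y_k\chi_k(u)\}.$$

Put

$$\varepsilon^{(k)}=(\chi_k(u)/\omega_k)^{1/2}G_k+\sum_{z\in\Pi_k}z,$$

where the sum is the almost sure limit of the sums over $|z|>1/j$. This variable is symmetric, with variance $3\chi_k(u)/\omega_k$. Hence $v(u):=3\sum_{k\in J}\chi_k(u)/\omega_k\le3/4$, and

$$\varepsilon=\sqrt{1-v(u)}\,G+\sum_{k\in J}\varepsilon^{(k)}$$

defines a noise.

Suppose that $x$ lies in infinitely many $F_k$. Then $D_k(u)\to\infty$ as $u\to x$, for each $k$. Since $\omega_k\to\infty$, we get $v(u)\to0=v(x)$. This proves weak continuity at $x$.

We next bound $\mathbb E\Psi(|\varepsilon|)$. Given $X$, the sum of the Gaussian terms and the jumps of size at most one has uniformly bounded moments of each order. The number $\mathcal N$ of larger jumps is Poisson with mean at most one, and these jumps satisfy $\Psi(\sum|z|)\le\mathcal N^s\sum\Psi(|z|)$. Therefore

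$$\mathbb E\Psi(|\varepsilon|)\le C+C\sum_{k\in J}\mathbb P(X\in\Omega_k)\int_0^{y_k}\Psi(z)\frac{\mu_kt_k}{z^2}\,dz\le C+C\sum_{k\in J}M_k2^{-kd}\frac{\Psi(y_k)}{y_k^2}.$$

By (4.7), $2^{-kd}\Psi(y_k)/y_k^2\le\omega_k^C\Theta_k/\Lambda_k$. So (4.4) makes the sum finite.

**Step 2: a random regression function.** Fix $q$ and $x$ satisfying (4.5), and a $q$-linear estimator. Let $g:\mathbb R^d\to[0,1]$ be smooth, equal to one on $\{|u|\le1/2\}$, and supported in the open unit ball. Put

$$g_k(u)=g(2^k(u-x)),\qquad r=\sum_{k\in J}\eta_kt_kg_k,$$

where the $\eta_k$ are independent and uniform on $[-1,1]$.

The Hessians of the terms are supported in disjoint annuli and have size $O(1/\omega_k)$. The series therefore converges in $C^2$, and every realization of $r$ is admissible.

Let $I_k=\{i\le n_k:|X_i-x|<2^{-k}\}$. Almost surely,

$$|I_k|\to\infty,\qquad\frac1{\omega_kN_k}\sum_{i\in I_k}D_k(X_i)^2\to0. \tag{4.8}$$

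Indeed, $|I_k|$ is binomial with mean of order $N_k$. By (4.6), the second expression has mean $O(1/\omega_k)$ and variance $O(1/N_k)$. As $\sum1/N_k<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma apply.

From now on, condition on the auxiliary randomness and on a design satisfying (4.8). Attach an index $i$ to the variables that make up $\varepsilon_i$. The remaining randomness consists of the copies of $G$ and the independent blocks

$$\Xi_k=\big(\eta_k,(G_{ik})_i,(\Pi_{ik})_i\big),\qquad k\in J.$$

We claim that, for all large $k\in J$ with $x\in F_k$, there is a random pair $(\Xi_k^1,\Xi_k^2)$ with three properties.

- (i) The two blocks contribute the same vector to $\sum_{i\le n_k}\mathbf w_{n_ki}Y_i$.
- (ii) Their values of $\eta_k$ differ by at least $1/2$.
- (iii) Each has a density with respect to the law of $\Xi_k$, with second moment at most $\omega_k^C\Lambda_k^{e_q}$.

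Steps 3 and 4 prove this claim. In them we omit the index $k$ from $t,N,\omega,\rho,\mu$ and write $\chi_i=\chi_k(X_i)$. For large $k$ we have $\rho,\mu\le1$.

**Step 3: the pair.** Lemma 6.2 provides numbers $\pi_i\ge0$ and unit vectors $\mathbf u_i\in\mathbb R^q$, for $i\in I_k$, with $\sum\pi_i\mathbf u_i\mathbf u_i^\top=\mathrm{Id}$. In particular $\sum\pi_i=q$. Any change $(\Delta Y_i)_{i\in I_k}$ with $\sum\pi_i\mathbf u_i\Delta Y_i=0$ leaves the $q$ statistics at time $n_k$ unchanged.

Call $i\in I_k$ *heavy* if $\pi_i\chi_i\ge1/(\omega N)$. Since $x\in F_k$, we have $\chi_i=D_k(X_i)^{-2}$ on $I_k$. By (4.8), the other indices have total $\pi$-mass $o(1)$. So, for large $k$,

$$\sum_{i\text{ heavy}}\pi_i\mathbf u_i\mathbf u_i^\top\succeq\tfrac12\mathrm{Id}. \tag{4.9}$$

The Cauchy–Binet formula gives

$$\sum_{i_1,\dots,i_q\text{ heavy}}\pi_{i_1}\cdots\pi_{i_q}\det(\mathbf u_{i_1},\dots,\mathbf u_{i_q})^2\ge2^{-q}.$$

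Each squared determinant is at most one, and the weights $\pi_{i_1}\cdots\pi_{i_q}$ sum to at most $q^q$. Thus the heavy tuples with squared determinant at least $(2q)^{-q}/2$ have total weight at least $2^{-q-1}$.

Draw one of these tuples with probability proportional to its weight. This probability is at most $C\pi_{i_1}\cdots\pi_{i_q}$. By Cramer's rule,

$$\sum_{i\in I_k}\pi_i\mathbf u_ig_k(X_i)=\sum_{l=1}^qc_l\mathbf u_{i_l},\qquad|c_l|\le C. \tag{4.10}$$

Let $a=\lfloor q/2\rfloor$. Independently, draw $\tau$ uniform on $[1/2,1]$, $\eta$ uniform on $[-1,0]$, and $U_1,\dots,U_q$ uniform on $[0,1]$. Start both blocks from the same independent copy of $((G_{ik})_i,(\Pi_{ik})_i)$. To *plant $z$ at $i$* means to add the point $tz/\pi_i$ to $\Pi_{ik}$.

- In $\Xi_k^1$, set $\eta_k=\eta$. Plant $\tau c_l+\rho U_l$ at $i_l$ for $l\le a$. If $q$ is odd, also plant $\tau c_q+U_q$ at $i_q$.
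- In $\Xi_k^2$, set $\eta_k=\eta+\tau$. Plant $-\tau c_l-\rho U_l$ at $i_l$ for $a<l\le2a$. If $q$ is odd, also plant $U_q$ at $i_q$.

Finally, in $\Xi_k^2$, add to $(G_{ik})_{i\in I_k}$ the vector $\xi$ of least norm satisfying

$$\sum_{i\in I_k}\pi_i\mathbf u_i(\chi_i/\omega)^{1/2}\xi_i=t\rho\sum_{l\le2a}U_l\mathbf u_{i_l}.$$

By (4.9), the Gram matrix $\sum\pi_i^2\chi_i\omega^{-1}\mathbf u_i\mathbf u_i^\top$ dominates $(2\omega^2N)^{-1}\mathrm{Id}$. Hence $\xi$ exists, and

$$|\xi|^2\le2\omega^2Nt^2\rho^2q^2=2q^2.$$

The points planted in $\Xi_k^1$ contribute more to $\sum\pi_i\mathbf u_iY_i$ than those planted in $\Xi_k^2$, by the vector

$$t\tau\sum_{l\le q}c_l\mathbf u_{i_l}+t\rho\sum_{l\le2a}U_l\mathbf u_{i_l}.$$

By (4.10), the change of $\eta_k$ compensates the first term. The Gaussian shift compensates the second. Responses with $i\le n_k$ and $i\notin I_k$ are unaffected. This proves (i), and (ii) is immediate.

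**Step 4: the densities.** Regard the jumps at heavy indices as one Poisson process $\Pi$ of pairs $(i,z)$, where the actual jump is $tz/\pi_i$. Its intensity $\nu$ is $\mu\pi_iz^{-2}dz$, on a set containing $\{0<|z|\le\omega\}$. For large $k$ the planted values lie in this set a.s.

Each block has $j=\lceil q/2\rceil$ planted points. Let $\psi_S$ be the joint density of a subfamily $S$ of them with respect to $\nu^{\otimes|S|}$, with $\psi_\emptyset=1$. We show that

$$\psi_S\le C\mu^{-j}\rho^{-(a-1)_+}. \tag{4.11}$$

Fix the tuple $(i_1,\dots,i_q)$. Let $S_0$ be the part of $S$ with $l\le2a$, and suppose that it is nonempty. Put $\bar c=\rho+\max_{S_0}|c_l|$.

Given $\tau$, the values $(z_l)_{l\in S_0}$ are uniform on a cube of side $\rho$. A prescribed vector lies in this cube with probability at most $4\rho/\bar c$ over $\tau$. The Lebesgue density of $(z_l)_{l\in S_0}$ is therefore at most $4\rho^{1-|S_0|}/\bar c$. Also $|z_l|\le\bar c\le C$ for $l\in S_0$.

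The extra value for odd $q$ is bounded and has conditional density at most one. In all cases, the Lebesgue density of $(z_l)_{l\in S}$, multiplied by $\prod_Sz_l^2$, is thus at most $C\rho^{-(a-1)_+}$. The probability of prescribed indices $(i_l)_{l\in S}$ is at most $C\prod_S\pi_{i_l}$. Dividing by the intensity gives (4.11).

Let $\psi$ be the density of all $j$ planted points. By the multivariate Mecke formula (Last and Penrose, 2018), the law of $\Pi$ with these points added has density

$$L(\Pi)=\sum_{\text{distinct }p_1,\dots,p_j\in\Pi}\psi(p_1,\dots,p_j).$$

Consequently $\mathbb EL(\Pi)^2=\mathbb EL(\Pi\cup\text{planted points})$. Split the last sum according to which arguments are planted points, and apply Mecke's formula to the other arguments. This leaves boundedly many expectations of functions $\psi_S$. By (4.11) and (4.7),

$$\mathbb EL(\Pi)^2\le C\mu^{-j}\rho^{-(a-1)_+}\le\omega^C\Lambda_k^{e_q}.$$

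Given $\Pi$, the tuple, $\tau$ and the $U_l$, the coordinates $(\eta_k,(G_{ik})_i)$ have a density with respect to their original law. Its second moment is at most $2e^{|\xi|^2}\le C$. Jensen's inequality now gives (iii).

**Step 5: conclusion.** Fix an integer $M$ and let

$$A=\{|T_n-r(x)|\le Mh_n^2\text{ for all }n\}.$$

Suppose that $A$ has positive conditional probability. By (iii) and (4.5), Lemma 6.3 applies. For arbitrarily large $k$, it gives two outcomes in $A$ that differ only in the block $\Xi_k$ and satisfy (i) and (ii).

These outcomes have the same value of $T_{n_k}$. Their values of $r(x)$ differ by at least $t_k/2\ge\omega_kh_{n_k}^2/2$. This is impossible once $\omega_k>4M$.

Hence $\limsup h_n^{-2}|T_n-r(x)|=\infty$ a.s. under the joint law. By Fubini's theorem, the same holds a.s. for almost every fixed $(\eta_k)$. ∎

### 4.3. Proofs of Theorem 2.1 and Corollary 2.2

(a) We verify (4.1). Its $n$-th term is at most $Ch_n^d/b_n^2=C/(n\lambda_n)$. So the indices with $\Psi(b_n)\le\theta n$ contribute a finite sum.

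Let $\mathcal G$ be the set of the other indices, and fix $y>0$. Karamata's theorem gives

$$\sum_{i\le n}b_i^{-2}\le Cnb_n^{-2},\qquad\sum_{i\ge n}b_i^{-s}\le Cnb_n^{-s}.$$

Let $n'$ be the largest element of $\mathcal G$ with $b_{n'}\le y$, and $n''$ the least with $b_{n''}>y$. Omitting a term when its index does not exist, we obtain

$$\sum_{n\in\mathcal G}\kappa(y/b_n)\le Cy^2\frac{\Psi(b_{n'})}{b_{n'}^2}+Cy^s\frac{\Psi(b_{n''})}{b_{n''}^s}\le C\Psi(y).$$

Since $K$ is bounded, (4.1) follows, and Proposition 4.1 applies.

(b) Let $\mathcal Q_k$ consist of the cube containing $x$. Then (P) holds with $\sigma=0$. By (4.3),

$$\sum_k\Lambda_k^{-1}\mathbf 1\{\Theta_k\le\theta\}=\infty\quad\text{for every }\theta>0.$$

As $\Lambda_k\to\infty$, we can choose disjoint finite sets $J_j$ such that $\Theta_k\le2^{-j}$ on $J_j$ and $1\le\sum_{J_j}\Lambda_k^{-1}\le2$. Their union $J$ satisfies

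$$\sum_J\Theta_k/\Lambda_k<\infty,\qquad\sum_J1/\Lambda_k=\infty.$$

If $\omega_k\to\infty$ slowly enough, then (4.4) holds, and so does (4.5) with $q=1$. Apply Proposition 4.2.

For the corollary, note that $b_n^{2+d/2}=n\lambda_n^{1+d/2}$. Under (2.1) this gives $\Psi_*(b_n)\asymp n$, so $\Sigma(\theta)<\infty$ for small $\theta$. If $\Psi=o(\Psi_*)$, every $\Sigma(\theta)$ contains a tail of the divergent series $\sum1/(n\lambda_n)$. ∎

### 4.4. Proofs of Theorem 2.3 and Theorem 3.2(c)

(a) The set of $x$ where (4.1) fails is Borel. Suppose that it has positive $\alpha$-dimensional measure. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a nonzero measure $\nu$ with $\nu(B(u,h))\le h^\alpha$ for all $u$ and $h$.

Since $K(u)\le C(1+|u|)^{-d}$ and $\alpha<2d$, summing over dyadic annuli gives

$$\int K^2((x-u)/h)\,\nu(dx)\le Ch^\alpha.$$

Also $\kappa(tK)\le CK^2\kappa(t)$, and $nh_n^\alpha=\lambda_n^{1-p}b_n^p\le Cb_n^p$. The $\nu$-integral of the series (4.1) is therefore at most

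$$C\,\mathbb E\sum_n\frac{b_n^p}{n}\,\kappa(Y/b_n)\le C\,\mathbb E|Y|^p.$$

The last step uses Karamata's theorem as in Section 4.3, with $2<p<s$. This contradicts the choice of $\nu$. Proposition 4.1 completes the proof.

(b) Choose $\dim E<\sigma'<\sigma<\alpha$. For each $j\ge1$, cover $E$ by dyadic cubes that meet $E$ and satisfy $\sum(\text{side})^{\sigma'}\le2^{-j}$. Put mass $(\text{side})^{\sigma'}$ at the centre of every cube of every cover. The resulting measure $\nu$ has bounded support and mass at most one.

For a dyadic cube $Q$ of side $2^{-k}$, put $\phi(Q)=2^{\sigma k}\nu(Q)$. As in Pliss's lemma, we select records. Let $\mathcal Q_k$ consist of the cubes $Q$ of side $2^{-k}$ such that $\phi(Q)>0$ and $\phi(Q)\ge\phi(Q')$ for every dyadic $Q'\supset Q$ of side at most one.

A member of $\mathcal Q_{k+j}$ carries at least the fraction $2^{-\sigma j}$ of the mass of its ancestor of side $2^{-k}$. This proves (P), and also $M_k\le C2^{\sigma k}$.

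Let $x\in E$, and follow $\phi$ along the cubes containing $x$. Its running maximum starts at a value at most one. It increases only at indices $k$ with $x\in F_k$, and then by a factor at most $2^\sigma$. It is at least $2^{(\sigma-\sigma')k}$ for infinitely many $k$. For these $k$,

$$\#\{j\le k:x\in F_j\}\ge(1-\sigma'/\sigma)k. \tag{4.12}$$

Take $\Psi(y)=y^p$, $J=\mathbb N$ and $\omega_k=8\ln k$. Here $\Lambda_k\asymp\ln k$ and

$$\Theta_k=\Lambda_k^{p-1}2^{-\alpha k}. \tag{4.13}$$

Thus (4.4) holds. By (4.12), so does (4.5), for all $q$ and all $x\in E$. Proposition 4.2 gives the required noise.

Finally, Proposition 4.1 shows that $r_n^\ell$, applied to the bounded responses $r(X_i)$, has error $O(h_n^2)$. By linearity, its divergence is due to the noise alone, so we may take $r=0$. ∎

### 4.5. Proof of Theorem 3.2(a) and (b)

(a) Let $n=2^k$ and $N=nh_n^d$. Let $Q\asymp N$ be the mean of the denominator of $T^{(l)}$, whose variance is $O(N)$. Put

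$$\zeta_i^*=\frac{\sqrt N}{Q}(Y_i-r(x))K\Big(\frac{x-X_i}{h_n}\Big),\qquad Z_l=\sum_{i\in\text{group }l}(U_i\zeta_i^*-\mathbb EU_i\zeta_i^*).$$

The $Z_l$ are iid. By (4.2), within a group $\sum\mathbb E\zeta_i^{*2}\le C$ and $B:=\sum\mathbb EU_i\zeta_i^*=O(\sqrt{\lambda_n})$.

By Chebyshev's inequality and Borel–Cantelli, a.s. for large $k$, each $|Z_l|$ is at most $k$ and each denominator is within $k\sqrt N$ of $Q$. Therefore

$$\sqrt N\,(T^{(l)}-r(x))=B+Z_l+o(1)\quad\text{a.s.}$$

Comparing the selected index $m$ with an index minimizing $|Z_l|$, we get, for large $k$,

$$\prod_l(1+|Z_l-Z_m|)\le C\prod_l(1+|Z_l|), \tag{4.14}$$

where $C$ depends only on $q$. As $\sqrt Nh_n^2=\sqrt{\lambda_n}$, it suffices by Borel–Cantelli to prove, for each fixed $m$,

$$\mathbb P\big(|Z_m|\ge\sqrt{\lambda_n}\text{ and (4.14) holds}\big)\le C(\ln\lambda_n)^q\lambda_n^{-e_q}. \tag{4.15}$$

For $q\le2$ this is Chebyshev's inequality. Let $q\ge3$.

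We first show that, for large $t$, all $z$ and all $w\ge1$,

$$\mathbb P(|Z_l-z|\le w,\ |Z_l|\ge t/2)\le Cwt^{-3}. \tag{4.16}$$

The event $\max_i|\zeta_i^*|>t/32$ has probability at most $Ct^{-2}$. On this event, given the $\zeta_i^*$, the variable $Z_l$ has density at most $32/t$, because of the multipliers $U_i$. Off this event, $Z_l$ differs by $O(1/t)$ from the centred sum of the variables $U_i\zeta_i^*\mathbf 1\{|\zeta_i^*|\le t/32\}$. By (6.1) with $M=t/8$, that sum exceeds $t/4$ in modulus with probability $O(t^{-4})$. This proves (4.16).

Condition on $Z_m=z$, with $t=|z|\ge\sqrt{\lambda_n}$. For $l\ne m$ put

$$R_l=\frac{(1+t)(1+|Z_l|)}{1+|Z_l-z|}\in[1,(1+t)^2].$$

These variables are independent, and (4.14) says that $\prod_{l\ne m}R_l\ge(1+t)^{q-2}/C$.

If $|Z_l-z|\ge t/2$, then $R_l\le2(1+|Z_l|)$. Otherwise $|Z_l|\ge t/2$, and $R_l\ge v$ forces $|Z_l-z|\le2(1+t)^2/v$. Chebyshev's inequality and (4.16) thus give

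$$\mathbb P(R_l\ge v)\le C\big(v^{-2}+(tv)^{-1}\big),\qquad1\le v\le(1+t)^2.$$

Write $R_l=(1+t)^{u_l}$. For $0\le u\le2$ we obtain $\mathbb P(u_l\ge u)\le Ct^{-I(u)}$, where

$$I(u)=\min(2u,1+u)=\tfrac32u+\tfrac12\operatorname{dist}(u,2\mathbb Z).$$

The last expression extends $I$ to an increasing, Lipschitz and subadditive function on $\mathbb R$.

Round each $u_l$ down to a multiple of $1/\ln t$. There are $O((\ln t)^{q-1})$ possible rounded vectors, and under (4.14) the coordinates sum to at least $q-2-C/\ln t$. The conditional probability of (4.14) is therefore at most

$$C(\ln t)^{q-1}t^{-I(q-2)}\le C(\ln\lambda_n)^{q-1}\lambda_n^{-I(q-2)/2}.$$

Finally, $\mathbb P(|Z_m|\ge\sqrt{\lambda_n})\le C/\lambda_n$ and $1+I(q-2)/2=e_q$. This proves (4.15).

(b) Let $\mathcal Q_k$ consist of the cube containing $x$, and take $J=\mathbb N$ and $\Psi(y)=y^p$. By (4.13), which holds for every bandwidth satisfying $\mathcal H$, we have $\sum\Theta_k/\Lambda_k<\infty$. By (4.3), $\sum\Lambda_k^{-e_q}=\infty$. Apply Proposition 4.2 with $\omega_k\to\infty$ slowly enough. ∎

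### 4.6. Proof of Theorem 3.3

We keep the notation of Section 4.1. The numbers

$$\delta_i=h_i^{-d}\,\mathbb E\big[(Y_i^2-h_i^{-2})_+K_i\big]$$

are bounded. Under weak continuity they tend to zero. To see this, write $(y^2-A)_+=y^2-\min(y^2,A)$. Bochner's lemma gives $\limsup\delta_i\le f(x)\int(y^2-A)_+P_x(dy)$, and we let $A\to\infty$.

Decompose

$$([Y_i]_{h_i^{-2}}-r(x))K_i=\zeta_i'+\zeta_i'',\qquad\zeta_i'=([Y_i]_{1/h_i}-r(x))K_i.$$

For large $i$,

$$|\mathbb E(\zeta_i'+\zeta_i''-\zeta_i)|\le\delta_ih_i^{d+2},\qquad\mathbb E\zeta_i''^2\le\mathbb E(\zeta_i-\zeta_i')^2\le C\delta_ih_i^d.$$

So clipping changes the mean of the numerator by $O(H_n)$, and by $o(H_n)$ if $\delta_i\to0$.

Since $|\zeta_i'|/b_i\le Ch_i$ and $s>d+4$, Lemma 6.1 applies to $h_i^{-d\ell}(\zeta_i'-\mathbb E\zeta_i')$. The variance of $\zeta_i'$ is $O(h_i^d)$, and it satisfies (4.2) if $\delta_i\to0$. This part is therefore handled as in Proposition 4.1.

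For $i\le n$, the variables $h_i^{-d\ell}(\zeta_i''-\mathbb E\zeta_i'')$ are bounded by $CH_n/\lambda_n$. Their variances sum to $\bar\delta_nH_n^2/\lambda_n$, where $\bar\delta_n$ is bounded and tends to zero if $\delta_i$ does. By (6.1), their partial sums up to $n$ exceed $uH_n$ in modulus with probability at most

$$2(C\bar\delta_n/u)^{u\lambda_n/C}.$$

Along $n=2^k$ this is summable for large $u$, and for every $u>0$ if $\bar\delta_n\to0$. This part is thus $O(H_n)$ a.s., and $o(H_n)$ under weak continuity. Both assertions follow. ∎

## 5. Examples

In this section a *factor* $\lambda_n$ stands for the rate $(\lambda_n/n)^{2/(d+4)}$.

**Power moments.** For $p\ge2+d/2$, Amiri's estimators attain the factor $\ln\ln n$. For $2\le p<2+d/2$, the test of Theorem 2.1 reduces to $\sum1/(n\lambda_n)<\infty$. No linear smoother then guarantees even the factor $\ln n\,\ln\ln n$, whereas $r_n^\ell$ attains $\ln n\,(\ln\ln n)^{1+\delta}$ for each $\delta>0$. In dimension one the change occurs at $p=5/2$.

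**The critical window.** Let $\Psi(y)=y^{2+d/2}(\ln y)^{-\gamma(1+d/2)}$ with $0<\gamma\le1$. Linear smoothers can guarantee the factor $(\ln n)^\gamma$, and no factor of smaller order satisfying $\mathcal H$.

**Several linear statistics.** For $2\le p<2+d/2$, the factor $(\ln n)^\gamma$ can be guaranteed exactly when $\gamma$ exceeds $1/e_q$. From $q=4$ on, this improves on the median-of-means bound.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Exact threshold $1/e_q$ | 1 | 1 | 1/2 | 2/5 | 2/7 | 1/4 | 1/5 |
| Median-of-means bound $1/\lceil q/2\rceil$ | 1 | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/4 |

**Generic failure.** Let $d=1$ and $2<p<5/2$. The Liouville numbers in $[0,1]$ form a residual set of dimension zero. By Theorem 2.3, there is a model with $r=0$, $V=1$ and $\mathbb E|Y|^p<\infty$ in which (2.2) holds at Lebesgue-almost every point but fails at every Liouville number in $[0,1]$.

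**Conditional moments.** Suppose that $\mathbb E|Y|^{2+\delta}<\infty$ and that $\mathbb E(|Y|^{2+\delta}\mid X=u)$ is bounded near $x$. Taking $s\ge2+\delta$, the terms of (4.1) are $O(b_n^{-\delta}/(n\lambda_n))$. Proposition 4.1 therefore also covers this familiar setting, in which the dimension plays no role.

## 6. Appendix

We use the maximal form of Bennett's inequality. If $Z_1,\dots,Z_n$ are independent and centred, $|Z_i|\le M$ and $\sum\mathbb EZ_i^2\le v$, then

$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{i\le m}Z_i\Big|\ge u\Big)\le2\Big(\frac{ev}{Mu}\Big)^{u/M}. \tag{6.1}$$

We also use Sakhanenko's theorem (1985; see Shao, 1995). For $s>2$, independent centred variables $Z_i$ with finite $s$-th moments can be coupled with independent centred normal variables $G_i$ of the same variances so that

$$\mathbb E\max_{m\le n}\Big|\sum_{i\le m}(Z_i-G_i)\Big|^s\le C_s\sum_{i\le n}\mathbb E|Z_i|^s. \tag{6.2}$$

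The next lemma is a standard consequence.

**Lemma 6.1.** *Let the $Z_i$ be independent and centred, and let $H_n$ be regularly varying with positive index. If $\sum\mathbb E\kappa(Z_n/H_n)<\infty$, then on a suitable probability space there is a Brownian motion $W$ with*

$$\sum_{i\le n}Z_i=W\Big(\sum_{i\le n}\mathbb EZ_i^2\Big)+o(H_n)\quad\text{a.s.}$$

*Proof.* Let $Z_i'$ be the centred version of $Z_i\mathbf 1\{|Z_i|\le H_i\}$. Then $\sum\mathbb E|Z_i'/H_i|^s<\infty$. Apply (6.2) independently on the dyadic blocks. The maximal error on the $k$-th block is $o(H_{2^k})$ a.s., so the accumulated error is $o(H_n)$.

Both $\operatorname{Var}(Z_i-Z_i')$ and $\mathbb EZ_i^2-\mathbb EZ_i'^2$ lie between $0$ and $2\,\mathbb EZ_i^2\mathbf 1\{|Z_i|>H_i\}$. By Kolmogorov's strong law, the partial sums of the $Z_i-Z_i'$ are $o(H_n)$. So are the partial sums of independent normal variables that restore the missing variances. ∎

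**Lemma 6.2 (Lewis, 1978).** *Let $(\mathbf w_i)_{i\in I}$ be a finite family in $\mathbb R^q$ with $|I|\ge q$. There are $\pi_i\ge0$ and unit vectors $\mathbf u_i\in\mathbb R^q$ such that $\sum\pi_i\mathbf u_i\mathbf u_i^\top=\mathrm{Id}$, and such that $\sum\pi_i\mathbf u_iz_i=0$ implies $\sum\mathbf w_iz_i=0$.*

*Proof.* By enlarging the row space of the matrix $(\mathbf w_i)$ to dimension $q$, we may assume that the $\mathbf w_i$ span $\mathbb R^q$. Choose a matrix $A$ maximizing $\log|\det A|-\sum|A\mathbf w_i|$, and write $A\mathbf w_i=\pi_i\mathbf u_i$. Differentiating along $(\mathrm{Id}+tB)A$ gives $\operatorname{tr}B=\sum\pi_i\mathbf u_i^\top B\mathbf u_i$ for every matrix $B$. ∎

**Lemma 6.3.** *Let $\Xi=(\Xi_k)$ have independent coordinates. For $k$ in a set $J'$, let $(\Xi_k^1,\Xi_k^2)$ be a random pair that a.s. has a property $\mathcal P_k$. Suppose that both marginals have densities with respect to the law of $\Xi_k$, with second moments at most $1/p_k$, and that $\sum_{J'}p_k=\infty$. If $\mathbb P(\Xi\in A)>0$, then for arbitrarily large $k\in J'$ the set $A$ contains two points that differ only in the $k$-th coordinate and whose $k$-th coordinates have the property $\mathcal P_k$.*

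*Proof.* Fix $\delta>0$. Choose $k_0$, as large as we wish, and a set $A_0$ depending only on the coordinates below $k_0$, with $\mathbb P(\Xi\in A\triangle A_0)\le\delta$. Choose a finite set of indices $k\ge k_0$ in $J'$ on which $S=\sum p_k\ge\delta^{-2}$.

Draw one of these indices with probability $p_k/S$. Replace that coordinate of $\Xi$ by the two members of an independent copy of the pair. This gives two sequences $\Xi^1$ and $\Xi^2$.

The density of either sequence with respect to the law of $\Xi$ is a weighted average of independent variables of mean one. Its variance is at most $\sum(p_k/S)^2/p_k=1/S\le\delta^2$. Hence each sequence lies in $A\triangle A_0$ with probability at most $2\delta$. Both lie in $A_0$ whenever $\Xi$ does, so

$$\mathbb P(\Xi^1\in A,\ \Xi^2\in A)\ge\mathbb P(\Xi\in A)-5\delta .$$

This is positive for small $\delta$. ∎

## References

[1] **Ahmad**, I.A. and **Lin**, P.E. (1976). Nonparametric sequential estimation of a multiple regression function. *Bull. Math. Statist.* 17, 63–75.

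[2] **Amiri**, A. (2010). Rates of almost sure convergence of families of recursive kernel estimators. *Annales de l'ISUP* 54 (3), 3–24.

[3] **Bingham**, N.H., **Goldie**, C.M. and **Teugels**, J.L. (1987). *Regular Variation*. Cambridge University Press.

[4] **Catoni**, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–1185.

[5] **Cohen**, M.B. and **Peng**, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proc. 47th ACM STOC*, 183–192.

[6] **Devroye**, L., **Lerasle**, M., **Lugosi**, G. and **Oliveira**, R.I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

[7] **Devroye**, L. and **Wagner**, T.J. (1980). On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. *Z. Wahrsch. verw. Gebiete* 51, 15–25.

[8] **Einmahl**, U. and **Mason**, D.M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* 107, 283–311.

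[9] **Hall**, P. (1991). On iterated logarithm laws for linear arrays and nonparametric regression estimators. *Ann. Probab.* 19, 740–757.

[10] **Huang**, Y., **Chen**, X. and **Wu**, W.B. (2014). Recursive nonparametric estimation for time series. *IEEE Trans. Inform. Theory* 60, 1301–1312.

[11] **Jurečková**, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* 9, 578–585.

[12] **Kušnier**, J. and **Mizera**, I. (2001). Tail behavior and breakdown properties of equivariant estimators of location. *Ann. Inst. Statist. Math.* 53, 244–261.

[13] **Last**, G. and **Penrose**, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[14] **Lewis**, D.R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 207–212.

[15] **Marcinkiewicz**, J. and **Zygmund**, A. (1937). Remarque sur la loi du logarithme itéré. *Fund. Math.* 29, 215–222.

[16] **Mattila**, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

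[17] **Nemirovsky**, A.S. and **Yudin**, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[18] **Roussas**, G.G. (1992). Exact rates of almost sure convergence of a recursive kernel estimate of a probability density function: application to regression and hazard rate estimation. *J. Nonparametr. Statist.* 1, 171–195.

[19] **Sakhanenko**, A.I. (1985). Estimates in the invariance principle (in Russian). *Trudy Inst. Mat. (Novosibirsk)* 5, 27–44.

[20] **Shao**, Q.-M. (1995). Strong approximation theorems for independent random variables and their applications. *J. Multivariate Anal.* 52, 107–130.

[21] **Wegman**, E.J. and **Davies**, H.I. (1979). Remarks on some recursive estimators of a probability density. *Ann. Statist.* 7, 316–327.

[22] **Wolverton**, C.T. and **Wagner**, T.J. (1969). Recursive estimates of probability densities. *IEEE Trans. Systems Sci. Cybernet.* 5.
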